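# The Collision-Coverage Trade-off at the Global Optimum of the Hinge Contrastive Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning trains a representation to tell a similar example apart from $k$ random negatives. Ash, Goel, Krishnamurthy and Misra proposed, on the strength of an upper bound, that $k$ should scale with the number $N$ of concepts in the data. Later work argued that this trade-off is an artifact of the bound. We prove that it governs the exact optimum when there are many more concepts than dimensions. We consider the hinge loss, disjoint classes, and all unit-norm encoders into any fixed dimension $d\ge4$. For equally likely classes and $k$ between a constant and $N$, every global minimizer maps the classes onto only $\Theta(k)$ points, so its accuracy is $\Theta(k/N)$. For power-law class frequencies with exponent in $(0,1)$, accuracy tends to one when $k$ is a suitable multiple of $N$. Accuracy at the natural margin tends to zero both when $k/N\to0$ and when $k/N\to\infty$. These conclusions follow from three bounds that hold for every class distribution.

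## 1 Introduction

Noise contrastive estimation (NCE) learns an embedding from unlabeled tuples consisting of an anchor, a similar point, and $k$ random negatives. The embedding is then frozen and used for classification. How the choice of $k$ affects the final classifier has been disputed since the first analyses of the method.

Ash et al. (2022) identified two opposing effects. A small sample of negatives fails to *cover* the concepts in the data, while a large sample *collides* with the concept of the anchor. They bounded the supervised loss by the NCE loss, found that the coefficient is smallest at $k\approx N$, and proposed that negatives should scale with concepts.

An upper bound need not describe the representation that is learned. Awasthi et al. (2022) made this objection precise: for disjoint, equally likely classes, a regular simplex minimizes the NCE loss for every $k$, and it classifies perfectly. A simplex, however, needs dimension at least $N-1$. Contrastive learning is often used far from this regime, for instance when each person or each augmented image is its own concept. We ask what the optimal representation does when $N$ is much larger than the dimension.

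**Our contributions.** We answer this question for the hinge loss, one of the two losses studied in both papers, in any fixed dimension $d\ge4$. Classes are disjoint, data is unlimited, the encoder is unrestricted, and optimization is exact. Perfect representations exist, so any failure is caused by the objective. For every class distribution and every global minimizer, we prove three statements.

1. *Coverage.* Accuracy is at most a constant times the total frequency of the $k$ most frequent classes. The reason is that distinct classes are mapped to exactly the same point.
2. *Resolution.* Almost all classes with frequency between $1/k$ and $O(1/k)$ are separated from each other, with margin of order $k^{-1/(d-1)}$.
3. *Collision.* When class frequencies vary by much more than $1/k$, most classes are crowded far more closely than the dimension requires.

For a broad family of class distributions, it follows that the number of negatives must be of order $N$, and that this order suffices. We also give a nearly uniform example in which the supervised loss of the optimum goes from $1$ to $0$ and back to $1$ as $k$ grows.

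**Related work.** The latent class model is due to Saunshi et al. (2019). They and Ash et al. (2022) give examples where the choice of $k$ matters, using small function classes designed for the purpose. Nozawa and Sato (2021) and Bao et al. (2022) prove transfer bounds for the logistic loss that favor large $k$, and the generalization analysis of Li et al. (2026) predicts gains that saturate.

The closest work on exact minimizers is that of Awasthi et al. (2022), whose reduction to class-constant encoders we use. Nguyen et al. (2026) treat imbalanced classes in dimension at least $N-1$ and show that minority classes merge under extreme imbalance. Our coverage theorem needs no imbalance, and in our collision example it is the frequent classes that merge. Wang and Isola (2020) and Robinson et al. (2021) study limits with infinitely many negatives, obtaining uniformity and a packing problem respectively. Arvanitakis et al. (2026) show that low dimension can prevent every embedding from fitting a set of triplets. No such obstruction is present here.

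Shifting mass between support points is a known way to prove discreteness for pairwise energies (Carrillo et al., 2017; see also Bilyk et al., 2021). We apply this idea to a $(k+1)$-point energy, where the gain comes from the interaction between two negatives.

## 2 Setup and Algorithm

**Notation.** Fix $d\ge4$ and $\beta>0$. Write $\mathbb S$ for the unit sphere in $\mathbb R^d$, and set
$$D=d-1,\qquad h=k^{-1/D}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d$ and $\beta$. The letters $C$ and $\kappa$ denote such constants, large and small respectively, and may change from line to line. We assume $k\ge k_0$ for a sufficiently large constant $k_0$. Points are *$r$-separated* if their pairwise Euclidean distances exceed $r$.

**NCE data.** There are $N$ classes with frequencies $\rho_c>0$ summing to one. Class $c$ has input distribution $\mathcal D_c$, and these distributions are carried by disjoint sets. To form a tuple, draw $c,c_1,\dots,c_k$ independently from $\rho$. Then draw $x,x^+\sim\mathcal D_c$ and $x_i^-\sim\mathcal D_{c_i}$ independently.

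**NCE algorithm.** The hinge NCE loss is
$$\mathcal L^{(k)}(f)=\mathbb E\Big[\Big(1-\beta\min_{i\le k}f(x)^\top\big(f(x^+)-f(x_i^-)\big)\Big)_+\Big].$$
Ash et al. use $\beta=1$. A *minimizer* is a global minimizer of $\mathcal L^{(k)}$ over all measurable $f$ with values in $\mathbb S$. Minimizers exist, and each maps almost all of class $c$ to a single point $z_c$ (Lemma 6).

**Downstream supervised learning task.** The task is to predict $c\sim\rho$ from $f(x)$, where $x\sim\mathcal D_c$. For $0\le r<2$, let $\mathrm{Acc}_r(f)$ be the best accuracy of a linear classifier that must give the correct class the strictly largest score under every perturbation of $f(x)$ of norm at most $r/2$. For a class-constant encoder,
$$\mathrm{Acc}_r(f)=\max\{\rho(T):\ (z_c)_{c\in T}\text{ is $r$-separated}\}.\tag{1}$$
Indeed, correctly classified classes must have disjoint perturbation balls, even for a nonlinear classifier. Conversely, the weights $z_c$ for $c\in T$, and $0$ otherwise, classify all of $T$.

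Thus $\mathrm{Acc}_0$ is ordinary accuracy. The natural margin for $N$ classes is $r=\gamma N^{-1/D}$. For a small constant $\gamma$, some encoder has $\mathrm{Acc}_r=1$, and no larger order is possible.

The supervised hinge loss $\mathcal L_{\sup}(f)$ of the best linear classifier is at least $1-\mathrm{Acc}_0(f)$. Scaling up the weights $z_c$ shows that it is at most the total frequency of the classes that share their point with another class.

## 3 Theoretical Overview

We state the three general bounds and then combine them. Proofs are in Appendix B. Let $\rho_{\rm top}(k)$ be the total frequency of the $k$ most frequent classes, with $\rho_{\rm top}(k)=1$ for $k\ge N$.

**Theorem 1 (Coverage).** *For every $\rho$, every minimizer $f$ satisfies*
$$\mathrm{Acc}_0(f)\lesssim\rho_{\rm top}(k).$$
*There is a constant $a>0$ such that, if $\max_c\rho_c\le a/k$, the classes occupy $\asymp k$ distinct points. For uniform $\rho$ and $k\le N$, we have $\mathrm{Acc}_0(f)\asymp k/N$.*

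To see why classes merge, consider two of them at distance $s$. An outside anchor that samples both is penalized by the closer one, so merging them helps it by an amount linear in $s$. The merged classes lose only an amount quadratic in $s$. The gain wins when $s\ll h$, provided suitable anchors exist in every direction. Most of the proof is spent showing that optimality supplies these anchors.

**Theorem 2 (Resolution).** *For every $\rho$, $A\ge1$ and $\gamma\in[0,1]$, every minimizer $f$ satisfies*
$$\mathrm{Acc}_{\gamma h}(f)\ \ge\ \rho\{c:1\le k\rho_c\le A\}-Ce^{12A}(\gamma+h).$$

For the last bound, let $n_k$ be the largest number of classes whose frequencies lie in a closed interval of length $1/k$.

**Theorem 3 (Collision).** *For every $\rho$ and every minimizer, if $P$ classes have $r$-separated embeddings, where $0<r<2$, then*
$$Pr^D\lesssim\frac1{\log(2+P/n_k)}.$$

Geometry alone allows $Pr^D\asymp1$. The extra factor comes from collisions. An anchor that meets its own class has loss $1$ wherever it is placed, so class $c$ enters the objective with weight $\rho_c(1-\rho_c)^k$. For large $k$ these weights are very unequal, and the rarest classes take most of the sphere.

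**Corollary 4 (Negatives must scale with concepts).** *Let $N\to\infty$. Suppose the empirical distribution of $N\rho_1,\dots,N\rho_N$ converges weakly to an atomless law $\pi$ of mean one. Let $f_N$ be any minimizer with $k=k(N)$ negatives.*

1. *If $k/N\to0$, then $\mathrm{Acc}_0(f_N)\to0$.*
2. *If $k/N\to\alpha\in(0,\infty)$, then*
$$\lim_{\gamma\downarrow0}\liminf_{N\to\infty}\mathrm{Acc}_{\gamma N^{-1/D}}(f_N)\ge\int_{u>1/\alpha}u\,d\pi(u).$$
*The right side tends to $1$ as $\alpha\to\infty$.*
3. *If $k/N\to\infty$, then $\mathrm{Acc}_{\gamma N^{-1/D}}(f_N)\to0$ for every $\gamma>0$.*

**Remark (Choosing $k$).** For $\rho_c\propto c^{-\sigma}$ with $0<\sigma<1$, the law $\pi$ is that of $(1-\sigma)U^{-\sigma}$ with $U$ uniform on $[0,1]$. The limit in part 2 therefore equals $1$ for every fixed $\alpha\ge1/(1-\sigma)$. Uniform frequencies are excluded from the corollary, since they have $n_k=N$ for all $k$.

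### An example with two transitions

Part 3 of the corollary concerns accuracy with a margin. Too many negatives can also destroy ordinary accuracy, even when all but a bounded number of classes are equally likely.

**Proposition 5.** *Let $\beta=1$ and $N\ge2d$. Suppose $2d-1$ rare classes have frequency $p$ and the remaining common classes have frequency $2p$. As $N\to\infty$, every minimizer behaves as follows.*

| Number of negatives | $\mathrm{Acc}_0$ | $\mathcal L_{\sup}$ |
|---|---|---|
| $k=o(N)$ | $\to0$ | $\to1$ |
| $2N\le k\le (N\log N)/(25d)$ | $\to1$ | $\to0$ |
| $k\ge2N\log(32dN)$ | $\to0$ | $\to1$ |

*In the last range, all common classes are mapped to one point. This holds for every $N\ge2d$.*

## 4 Discussion

The scaling proposed by Ash et al. is a property of the hinge objective itself. It requires neither overlap between classes nor a restricted function class. It is hidden in the simplex solution because there the classes do not compete for space. Several questions remain.

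**Growing dimension.** Our constants deteriorate quickly with $d$, and we make no numerical prediction for practical widths. It would be useful to know how the number of resolved concepts depends jointly on $k$ and $d$.

**Other losses and finite samples.** The results concern exact population minimizers of the hinge loss. The proofs use its dependence on the nearest negative and do not cover the logistic loss.

**The collision rate.** The rate $k/N$ in Theorem 1 is sharp. We do not know whether the logarithm in Theorem 3 can be replaced by a power.

## References

- D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
- J. T. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. AISTATS, 2022. arXiv:2106.09943.
- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
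- H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. ICML, 2022.
- D. Bilyk, A. Glazyrin, R. Matzke, J. Park, O. Vlasiuk. Energy on spheres and discreteness of minimizing measures. J. Funct. Anal., 2021.
- J. A. Carrillo, A. Figalli, F. S. Patacchini. Geometry of minimizers for the interaction energy with mildly repulsive potentials. Ann. Inst. H. Poincaré C, 2017.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
- T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
- K. Nozawa, I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. NeurIPS, 2021.
- J. Robinson, C.-Y. Chuang, S. Sra, S. Jegelka. Contrastive learning with hard negative samples. ICLR, 2021.
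- N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

# Appendix

Appendix A turns the loss into a nearest-neighbor energy. Appendix B proves the general results, and Appendix C treats the example.

## A Useful Facts

Let $B(x,t)=\{y\in\mathbb S:\|x-y\|\le t\}$. For $t\le2$ this ball has area $\asymp t^D$. The usual volume comparisons give two facts that we use without comment:

- A set of area $\omega$ contains $\gtrsim\omega r^{-D}$ points that are $r$-separated.
- A ball of radius $t$ contains $\lesssim(1+t/r)^D$ points that are $r$-separated. Hence any subset of it is covered by that many balls of radius $r$ centered in the subset.

Put $R=\min\{2,\sqrt{2/\beta}\}$. In a finite family of points, with repetitions allowed, let $r_i$ be the distance from point $i$ to the nearest other member, truncated at $R$. The open balls of radii $r_i/2$ are disjoint, which gives the classical bound
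$$\sum_i r_i^D\lesssim1.\tag{2}$$

Let $\varphi(u)=(1-u)_+^k$ for $u\ge0$. This function is convex and nonincreasing, with $\varphi(u)\le e^{-ku}$ and $\varphi(u+v)\le\varphi(u)\varphi(v)$. We abbreviate $\int_0^R(\cdot)\,2t\,dt$ to $\int(\cdot)\,dt^2$. For a finitely supported measure $\mu$ of mass at most one, define
$$V_\mu(x)=\int\varphi\big(\mu(B(x,t))\big)\,dt^2,\qquad J(\mu)=\int V_\mu\,d\mu .$$

A *configuration* $(z_c)$ has measure $\nu=\sum_c\rho_c\delta_{z_c}$. Then $V_\nu(x)$ is the expected squared distance, truncated at $R^2$, from $x$ to the nearest of $k$ negatives. We call $\rho_cV_\nu(z_c)$ the *contribution* of class $c$ to $J(\nu)$.

**Lemma 6 (Reduction).** *The minimizers are exactly the almost surely class-constant encoders whose configurations maximize $J$.*

*Proof.* A class-constant encoder has loss $1-\frac\beta2J(\nu)$, and a best configuration exists by compactness.

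For general $f$, follow Awasthi et al. (2022): draw one representative independently from each $\mathcal D_c$, and send the whole class to the embedding of its representative. We compare expected losses conditionally on $c,c_1,\dots,c_k$.

Suppose there is no collision. Replacing $f(x)^\top f(x^+)$ by $1$ and keeping one negative from each class can only lower the original loss. The result has the law of the new loss.

Suppose there is a collision. The new loss is $1$. The original expected loss is at least $1$, because $x^+$ and the colliding negative are exchangeable. With two collisions it is at least $1+\frac\beta2\mathbb E|Y^\top(Y'-Y'')|$, where $Y,Y',Y''$ are independent embeddings from class $c$. If this last expectation vanishes, then $y^\top(y-y')=0$ for all $y,y'$ in their support, so the support is one point. As $k\ge2$, an encoder that is not class-constant is strictly suboptimal. ∎

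**Lemma 7 (Moments).** *For every $\mu$ as above and $q\in\{1,2,3\}$,*
$$\int\!\!\int_0^R\big(1-\mu(B(x,t))\big)^{k-1}t^{q-1}\,dt\,d\mu(x)\lesssim h^q .$$
*In particular $J(\mu)\lesssim h^2$. A probability measure $\nu$ with $M$ atoms has $J(\nu)\lesssim M^{1-2/D}/k$.*

*Proof.* Draw $k$ points independently from $\mu$, where a draw is absent with probability $1-\mu(\mathbb S)$. Set $r_i=0$ for absent draws. The integral equals $\mathbb E r_1^q/q$. By (2), $\mathbb Er_1^D\lesssim1/k$, and Jensen's inequality applies since $q\le D$.

For the last claim, draw $k+1$ points from $\nu$, so that $(k+1)J(\nu)=\mathbb E\sum_ir_i^2$. At most $M$ terms are nonzero. Apply Hölder's inequality and (2). ∎

## B Proofs of the General Results

Throughout, $\nu$ is the measure of an optimal configuration and $V=V_\nu$. Every competitor we construct moves whole classes.

### B.1 Two perturbations

**Lemma 8 (Merging).** *Let $y\ne y'$ be atoms of $\nu$, and put $t_x=\max\{\|x-y\|,\|x-y'\|\}$. Then*
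$$(k-1)\int_{x\notin\{y,y'\},\ t_x\le R}\big(1-\nu(B(x,t_x))\big)^{k-2}\,|x^\top(y-y')|\,d\nu(x)\le2\|y-y'\|^2 .$$

*Proof.* Let the atoms have masses $m,m'$. Move all their classes to $y$ with probability $m/(m+m')$, and to $y'$ otherwise. Call the two outcomes $\nu_1,\nu_2$.

The expected contribution of these classes is $mV_{\nu_1}(y)+m'V_{\nu_2}(y')$. Under $\nu_1$, the mass of $B(y,t)$ changes only for $t<\|y-y'\|$, where it grows by $m'$. The case of $\nu_2$ is symmetric. Since $|\varphi'|\le k$, these classes lose at most $2kmm'\|y-y'\|^2$.

Now consider another anchor $x$. The mass of $B(x,t)$ changes only if the ball contains exactly one of $y,y'$. In that case the new mass has the old mass as its mean, has variance $mm'$, and is at most $\nu(B(x,t_x))$. By Taylor's theorem, the expectation of $\varphi$ grows by at least
$$\tfrac12mm'k(k-1)\big(1-\nu(B(x,t_x))\big)^{k-2}.$$
If $t_x\le R$, these radii have $dt^2$-measure $2|x^\top(y-y')|$. By optimality, the total expected gain is at most the loss. ∎

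The next lemma says that classes of moderate frequency can always be placed profitably, by compressing the rest of the configuration.

**Lemma 9 (Making room).** *Let $1\le A\le k/4$. Obtain $\mu$ from $\nu$ by deleting classes of total frequency $\delta$, each of frequency at most $A/k$. Then*
$$J(\nu)\ge J(\mu)+\kappa e^{-12A}\delta h^2-Ch^3 .$$

*Proof.* Let $\varepsilon\in(0,1/2]$ be chosen below, and put $\eta=\max\{\varepsilon\delta,h\}\le1/2$. Choose $\xi\in\mathbb S$ uniformly. Almost surely no atom lies on the equator $\xi^\perp$.

In each open hemisphere, let $\Psi$ move the point at angle $\theta$ from the pole along its meridian to angle $(1-\eta)\theta$. Two points in one hemisphere, with polar angles $\theta,\theta'$ and equatorial directions $u,u'$, have squared distance
$$4\sin^2\tfrac{\theta-\theta'}2+\sin\theta\sin\theta'\,\|u-u'\|^2 .$$
By concavity of the sine, $\Psi$ multiplies their distance by at least $1-\eta$. Also $|\xi^\top\Psi(x)|\ge\max\{|\xi^\top x|,\eta\}$.

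Apply $\Psi$ to the surviving classes. Collect the deleted classes greedily into at most $\delta k+1$ groups, each of mass at most $2A/k$. Place the groups at $r$-separated points of the band $\{w:|\xi^\top w|\le\eta/2\}$, where $r=\kappa\varepsilon^{1/D}h\le\min\{R,\eta/2\}$. For small $\kappa$ there are enough points, because the band has area $\gtrsim\eta$ and $\eta k/\varepsilon\ge\max\{\delta k,1\}$. Call the resulting measure $\nu'$.

No other class lies at distance less than $r$ from a group. The groups therefore contribute at least $\delta\varphi(2A/k)r^2\ge\delta e^{-4A}r^2$.

For a surviving point $x$, the band and the opposite hemisphere are at distance at least $|\xi^\top x|/2$ from $\Psi(x)$. Hence, whenever $2t<|\xi^\top x|$,
$$\nu'\big(B(\Psi(x),(1-\eta)t)\big)\le\mu(B(x,t)).$$
The condition fails with probability $\lesssim t$. By Lemma 7, the survivors contribute in expectation at least
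$$(1-\eta)^2\big(J(\mu)-Ch^3\big)\ge J(\mu)-C\eta h^2 .$$

Since $D\ge3$, optimality gives
$$J(\nu)\ge J(\mu)+\big(\kappa e^{-4A}\varepsilon^{2/3}-C\varepsilon\big)\delta h^2-Ch^3 .$$
Take $\varepsilon$ to be a small constant times $e^{-12A}$. ∎

### B.2 Proof of Theorem 1

Call a class *light* if $k\rho_c\le a$ and *heavy* otherwise. The constant $a\in(0,1]$ is fixed in Step 1. There are at most $k/a$ heavy classes, so
$$\rho(\text{heavy})\lesssim\rho_{\rm top}(k).\tag{3}$$
Let $\lambda$ be the part of $\nu$ coming from light classes, and let $|\lambda|$ be its mass. If $|\lambda|<1/2$, then (3) gives $\rho_{\rm top}(k)\gtrsim1$ and the accuracy bound is trivial. So assume $|\lambda|\ge1/2$.

**Step 1: every light class has $V(z_c)\gtrsim h^2$.** Writing $B=B(x,t)$, define
$$J_\lambda=\int V\,d\lambda,\qquad \Delta=\iint\lambda(B)\,|\varphi'(\nu(B))|\,dt^2\,d\nu(x),\qquad W=\iint(1-\nu(B))^{k-1}\,dt^2\,d\nu(x).$$
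By Lemma 7, both $J_\lambda$ and $W$ are $\lesssim h^2$.

Delete each light class independently with probability $p=\sqrt h$, leaving $\mu$. Given that class $c$ survives, the expected mass deleted from $B(z_c,t)$ is
$$p\big(\lambda(B(z_c,t))-\rho_c\mathbf 1\{c\text{ light}\}\big)\ge0.$$
Bounding $\varphi$ below by its tangent line gives
$$\mathbb EJ(\mu)\ge J(\nu)-pJ_\lambda+p(1-p)(\Delta-aW).$$
Lemma 9 with $A=1$ gives $\mathbb EJ(\mu)\le J(\nu)-\kappa ph^2+Ch^3$. Combining the two,
$$J_\lambda-\Delta\ge\big(\kappa-Ca-C\sqrt h\big)h^2,\tag{4}$$
where the constants do not depend on $a$.

Next, move a single light class $c$ to a random point drawn from $\lambda/|\lambda|$. By the tangent bound again, the other classes lose at most $\rho_c\Delta/|\lambda|$ in expectation. The expected new contribution of $c$ is at least $\rho_c(J_\lambda-aW)/|\lambda|$. Optimality implies
$$V(z_c)\ge(J_\lambda-\Delta-aW)/|\lambda|.$$
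By (4), this is $\gtrsim h^2$ once $a$ is small and $k_0$ is large.

**Step 2: there are no large holes.** The smallest $r$ with $\nu(B(x,r))\ge1/k$ is a $1$-Lipschitz function of $x$. Let $r_*>0$ be its maximum, attained at $o$. We show that $r_*\lesssim h$.

For $t\le2$, the ball $B(x,t)$ contains $\lfloor t/(3r_*)\rfloor$ disjoint balls of radius $r_*$, centered at distances $0,3r_*,6r_*,\dots$ from $x$. Therefore
$$\varphi\big(\nu(B(x,t))\big)\le e^{1-t/(3r_*)}.\tag{5}$$

Let $q$ be a large constant integer. By Markov's inequality, the light classes with $V(z_c)\le4J(\nu)$ have total frequency at least $1/4$. From them form $q$ groups with masses in $[1/k,2/k]$. Move the groups to $s$-separated points of $B(o,r_*/2)$, where
$$s=\kappa r_*q^{-1/D}\le\min\{R,r_*/2\}.$$

Their old contribution is $\lesssim qh^2/k$. After the move, a ball of radius less than $s$ about a group has mass at most $3/k$. Their new contribution is therefore $\gtrsim qs^2/k$.

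An unmoved anchor $x$ can lose at radius $t$ only if $\|x-o\|\le t+r_*/2$, and it then loses at most $\varphi(\nu(B(x,t)))$. For $t<r_*/2$, these anchors have total mass less than $1/k$. For $t\ge r_*/2$, they lie in $B(o,2t)$, which splits into $O(1)$ sets of diameter at most $t$. By (5), a set of mass $m$ loses at most
$$m\,\varphi(m)^{1/2}\,e^{1/2-t/(6r_*)}\lesssim e^{-t/(6r_*)}/k .$$
Integrating over $t$, the unmoved anchors lose $\lesssim r_*^2/k$, independently of $q$.

Optimality now gives $\kappa q^{1-2/D}r_*^2\le Cr_*^2+Cqh^2$. Since $D>2$, a large constant $q$ yields $r_*\le Lh$ for a constant $L$. In particular,
$$\nu(B(x,Lh))\ge1/k\quad\text{for all }x\in\mathbb S.\tag{6}$$

**Step 3: light classes are not too dense.** For a light class $c$ and any $b>0$, Step 1 and (5) give
$$\kappa h^2\le V(z_c)\le b^2h^2+Ch^2\exp\big(-k\nu(B(z_c,bh))/2\big).$$
Taking $b^2=\kappa/2$ shows that $\nu(B(z_c,bh))\lesssim1/k$. The light classes in any ball of radius $13Lh$ are covered by $O(1)$ such balls. Hence
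$$\lambda(B(x,13Lh))\lesssim1/k\quad\text{for all }x\in\mathbb S.\tag{7}$$

**Step 4: atoms are separated.** Call an atom $y$ *clear* if $B(y,13Lh)$ contains no heavy class. We claim that a clear atom $y$ is at distance $\gtrsim h$ from every other atom $y'$.

We may assume $\|y-y'\|\le Lh$. Put $v=(y-y')/\|y-y'\|$, so that $y^\top v=-y'^\top v=\|y-y'\|/2$. As $h$ is small, there is a unit vector $u\perp y$ with $u^\top v\ge1/2$. The point
$$w=\sqrt{1-(4Lh)^2}\,y+4Lh\,u$$
satisfies $w^\top v\ge2Lh$ and $\|w-y\|\le5Lh$.

Every $x\in B(w,Lh)$ has $x^\top v\ge Lh$, so it differs from $y$ and $y'$. It also has $t_x\le7Lh\le R$ and $B(x,t_x)\subseteq B(y,13Lh)$. Since $y$ is clear, (7) gives $(1-\nu(B(x,t_x)))^{k-2}\gtrsim1$. By (6), these anchors have mass at least $1/k$. Lemma 8 now gives
$$h\|y-y'\|\lesssim\|y-y'\|^2,$$
which proves the claim.

**Step 5: conclusion.** By Step 4 there are $\lesssim h^{-D}=k$ clear atoms. At most one class at each atom is classified correctly, so clear atoms account for accuracy $\lesssim\rho_{\rm top}(k)$. By (7) and (3), the other atoms have total mass at most
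$$\rho(\text{heavy})+C\,\frac{\#\{\text{heavy classes}\}}k\lesssim\rho(\text{heavy})\lesssim\rho_{\rm top}(k).$$
This proves the accuracy bound.

Let $M$ be the number of atoms. If there are no heavy classes, every atom is clear and $M\lesssim k$. If $\max_c\rho_c\le1/k$, Lemma 9 with all classes deleted gives $J(\nu)\gtrsim h^2$, and Lemma 7 then gives $M\gtrsim k$. For uniform $\rho$ we have $\mathrm{Acc}_0=M/N$ and $\rho_{\rm top}(k)=k/N$, which gives the last claim. ∎

### B.3 Proof of Theorem 2

The claim is trivial if $A>k/4$. Otherwise, put $r=\gamma h$. Among the classes with $1\le k\rho_c\le A$, choose a maximal $r$-separated set $T$. Delete the other classes in this frequency range. Let $\delta$ be their total frequency and $\mu$ the remaining measure. By (1), it suffices to show that $\delta\lesssim e^{12A}(\gamma+h)$.

Assign each deleted class to a member of $T$ within distance $r$. For each surviving class $i$, let $G_i$ consist of $i$ and the classes assigned to it. Fix $t\ge2r$ and put $u=\mu(B(z_i,t-r))-\rho_i\ge0$. Every $c\in G_i$ has
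$$\nu(B(z_c,t))\ge u+\rho(G_i).$$
The function $m\mapsto m\varphi(u+m)$ is nonincreasing for $m\ge1/k$. Since either $\rho_i\ge1/k$ or $G_i=\{i\}$, we obtain
$$\sum_{c\in G_i}\rho_c\,\varphi\big(\nu(B(z_c,t))\big)\le\rho_i\,\varphi\big(\mu(B(z_i,t-r))\big).$$

Sum over $i$ and integrate over $t$. The radii $t<2r$ contribute at most $4r^2$. By Lemma 7,
$$J(\nu)\le4r^2+J(\mu)+2r\int\!\!\int_0^R\varphi\big(\mu(B(x,t))\big)\,dt\,d\mu(x)\le J(\mu)+C\gamma h^2 .$$
Comparing with Lemma 9 gives the required bound on $\delta$. ∎

### B.4 Proof of Theorem 3

Write $n=n_k$ and $v=Pr^D$. Packing gives $v\lesssim1$. We may therefore assume that $P/n$ exceeds a large constant. We may also assume $v\ge1/P$, since otherwise the claim is immediate.

The idea is that well-separated frequent classes occupy space that rarer classes could use. At an optimum, each geometric range of ranks must already have as much space as it could take from them. There is not enough area for all these ranges unless $v$ is small.

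**Step 1: weights and areas.** Order the classes so that $\rho_1\le\dots\le\rho_N$. Then $\rho_{i+n}>\rho_i+1/k$, so $k\rho_i\ge2$ for $i>2n$.

Put $w_i=\rho_i\varphi(\rho_i)$. The derivative of $\log(u\varphi(u))$ is at most $-k/2$ on $[2/k,1)$. Hence for $i>2n$ the weights are nonincreasing, and
$$w_{i+n}\le e^{-1/2}w_i.\tag{8}$$

For $i>2n$ define
$$U_i=\int\varphi\big(\nu(B(z_i,t))-\rho_i\big)\,dt^2,\qquad b_i=U_i^{D/2}.$$
Class $i$ contributes at most $w_iU_i$. We claim that
$$\sum_{i>2n}b_i\lesssim1.\tag{9}$$

To see this, mark each class of index above $2n$ independently with probability $1/2$. Let $r_i$ be the distance from $z_i$ to the nearest marked class other than $i$, truncated at $R$. Each of these classes $j$ has $\varphi(\rho_j)\le1/2$, so $U_i\le\mathbb Er_i^2$. Thus $b_i\le\mathbb Er_i^D=2\,\mathbb E[r_i^D\mathbf 1\{i\text{ marked}\}]$. Applying (2) to the marked classes gives (9).

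**Step 2: an exchange inequality.** We show that there is a constant $\kappa_0\in(0,1/8]$ such that, for all integers $m,j$ with $4n\le m\le\kappa_0P$ and $m\le j<2m$,
$$\sum_{i\ge j}w_ib_i\gtrsim\frac vm\sum_{i\ge j}w_i.\tag{10}$$

At least $P/2$ of the $P$ separated classes have index above $P/2$. Split these into sets $H_0,H_1$, each of size at least $P/5$. Put
$$s=\kappa(v/m)^{1/D}=\kappa r(P/m)^{1/D}.$$
For small $\kappa$ and $\kappa_0$, we have $s\le R$, and a ball of radius $s$ contains at most $P/(40m)$ classes of $H_1$. We can therefore greedily select $3m+1$ of the points $(z_c)_{c\in H_1}$ that are $s$-separated and farther than $s$ from $z_1,\dots,z_{j-1}$. Indeed, this excludes at most $6m\cdot P/(40m)<P/5$ candidates. Call the selected points *sites*.

Choose $c_*\in H_0$ uniformly at random. At most one site lies in $B(z_{c_*},s/2)$. Form a configuration $\nu'$ as follows:

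- Classes $i<j$ stay where they are.
- Classes $j\le i<4m$ go to distinct sites outside $B(z_{c_*},s/2)$.
- Classes $i\ge4m$, which include $H_0$ and $H_1$, all go to $z_{c_*}$.

Each class $i$ in the second group now contributes at least $w_is^2/4$.

Consider a class $i<j$ and a ball $B=B(z_i,t)$ that originally contains $\ell$ classes of $H_0$. Each site has received a class no more frequent than its former occupant from $H_1$. So on the event $z_{c_*}\notin B$ we have $\nu'(B)\le\nu(B)-2\ell/k$. It follows that
$$\mathbb E\,\varphi(\nu'(B))\ge\Big(1-\frac\ell{|H_0|}\Big)e^{2\ell}\varphi(\nu(B)).$$
If $\ell<|H_0|$, the first factor is at least $1/(\ell+1)$, and there is no expected loss. If $\ell=|H_0|$, the loss is at most
$$\varphi(\nu(B))\le\varphi(\rho_j)^{|H_0|}\le\varphi(\rho_j)e^{2-2P/5}.$$
Since $\rho_i\le\rho_j$ and $j\le P$, the classes $i<j$ together lose $\lesssim Pe^{-2P/5}w_j$. The assumption $v\ge1/P$ gives $s^2\gtrsim P^{-2}$. As $P$ is large, this loss is at most $w_js^2/8$.

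Optimality and (8) now give
$$\sum_{i\ge j}w_iU_i\ge\frac{s^2}8\sum_{j\le i<4m}w_i\gtrsim s^2\sum_{i\ge j}w_i .$$
Jensen's inequality with exponent $D/2$ yields (10).

**Step 3: summing over scales.** Fix $m$ as above and put $S_m=\sum_{m\le i<4m}b_i$. By the standard rising-sun argument, some $j\in[m,2m)$ satisfies
$$\sum_{i=j}^{l}b_i\le(l-j+1)\frac{S_m}m\quad\text{for all }j\le l<4m .$$
Otherwise, starting at $m$, we could cover $[m,2m)$ by disjoint subintervals of $[m,4m)$, each with average above $S_m/m$. Their total would exceed $S_m$.

For this $j$, summation by parts and monotonicity of the weights give
$$\sum_{j\le i<4m}w_ib_i\le\frac{S_m}m\sum_{i\ge j}w_i .$$
By (9) and (8), the remaining terms satisfy
$$\sum_{i\ge4m}w_ib_i\lesssim w_{4m}\lesssim e^{-m/(2n)}w_{3m}\le\frac{e^{-m/(2n)}}m\sum_{i\ge j}w_i .$$
Substituting into (10), we find that $v\lesssim S_m+e^{-m/(2n)}$.

Sum this over $m=4n,16n,64n,\dots$ up to $\kappa_0P$. There are $\gtrsim\log(P/n)$ terms. The intervals $[m,4m)$ are disjoint, so by (9) the right sides sum to $O(1)$. Hence $v\log(P/n)\lesssim1$. ∎

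### B.5 Proof of Corollary 4

The empirical laws of $N\rho_c$ have mean one and converge to a law of mean one, so they are uniformly integrable. Thus any $o(N)$ classes have total frequency $o(1)$. Part 1 follows from Theorem 1.

For part 2, fix $A\ge1$. Then
$$\rho\{c:1\le k\rho_c\le A\}\to\int_{1/\alpha}^{A/\alpha}u\,d\pi(u),\qquad N^{-1/D}/h\to\alpha^{1/D}.$$
Apply Theorem 2 and let $N\to\infty$, then $\gamma\to0$, and then $A\to\infty$.

For part 3, the distribution function of $\pi$ is uniformly continuous, and the empirical distribution functions converge to it uniformly. Since $N/k\to0$, it follows that $n_k/N\to0$.

Let $P$ be the largest number of $\gamma N^{-1/D}$-separated classes. If $P\ge\varepsilon N$ along a subsequence, Theorem 3 gives
$$\varepsilon\gamma^D\lesssim\frac1{\log(2+\varepsilon N/n_k)}\to0,$$
a contradiction. So $P=o(N)$, and (1) gives $\mathrm{Acc}_{\gamma N^{-1/D}}\le\rho_{\rm top}(P)\to0$. ∎

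## C Calculations for the Example in Section 3

Here $p=1/(2N-2d+1)$, which lies between $1/(2N)$ and $1/N$.

**Few negatives.** We have $\rho_{\rm top}(k)\le2k/N$, so Theorem 1 gives $\mathrm{Acc}_0\to0$. Hence $\mathcal L_{\sup}\to1$.

**Intermediate negatives.** Every class satisfies $1\le k\rho_c\le A$ with $A=2k/N$. Theorem 2 with $\gamma=0$ gives
$$1-\mathrm{Acc}_0\lesssim N^{24/(25d)-1/(d-1)}\to0.$$
Frequencies differ by at most a factor of two. The classes that share a point therefore have total frequency at most $3(1-\mathrm{Acc}_0)$, and so $\mathcal L_{\sup}\to0$.

**Many negatives.** For $\beta=1$, the loss of a configuration is $\mathbb E(\max_iz_c^\top z_{c_i})_+$. Let $z^*$ place the rare classes at $2d-1$ of the vectors $\pm e_1,\dots,\pm e_d$, and all common classes at the remaining one.

For an arbitrary configuration $z$, let $\zeta$ be the diameter of the set of common embeddings, and put
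$$\Theta=\sum_{i\text{ rare}}\ \max_{j\ne i}\,(z_i^\top z_j)_+ .$$
We first show that $\zeta^2\le16d\,\Theta$.

Let $y$ be the embedding of a common class, and let $u$ be the sum of the rare embeddings. Let $G$ be the Gram matrix of the rare embeddings together with $y$. It has trace $2d$ and rank at most $d$, so $\|G\|_F^2\ge4d$. Since $t_+\ge(t+t^2)/2$ on $[-1,1]$,
$$2d\,\Theta\ge\sum_{i\ne j}(G_{ij})_+\ge\tfrac12\big(\|u+y\|^2+\|G\|_F^2-4d\big)\ge\tfrac12\|u+y\|^2 .$$
Every common embedding is thus within $2\sqrt{d\,\Theta}$ of $-u$, which proves the claim.

Now compare the losses of $z$ and $z^*$. A rare anchor has no collision with probability $\varphi(p)$. On this event its loss under $z^*$ is zero. Conditionally on the same event, its nearest other class under $z$ is sampled with probability at least $1-\varphi(p)\ge1/2$. Rare anchors therefore add at least $p\varphi(p)\Theta/2$ to $\mathcal L^{(k)}(z)-\mathcal L^{(k)}(z^*)$.

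A common anchor can do better under $z$ only if it has no collision and some negative is common. It then gains at most $\zeta^2/2$. This event has probability at most $\varphi(2p)\le\varphi(p)^2$. Altogether,
$$\mathcal L^{(k)}(z)-\mathcal L^{(k)}(z^*)\ge\frac{\varphi(p)}2\Big(\frac p{16d}-e^{-kp}\Big)\zeta^2 .$$
For $k\ge2N\log(32dN)$ the bracket is positive, so every minimizer has $\zeta=0$. It follows that $\mathrm{Acc}_0\le(2d+1)/N$ and $\mathcal L_{\sup}\to1$. ∎
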